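# Inertial high-order extragradient methods with the optimal complexity exponent for nondegenerate pseudomonotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider pseudomonotone equilibrium problems in Hilbert spaces. The bifunction is convex in its second argument, and its diagonal gradient $A$ has Lipschitz derivatives of orders $1$ and $p-1$, where $p\ge2$. We give an inertial extragradient method that reaches residual $\varepsilon$ after $\varepsilon^{-2/(3p-1)-o(1)}$ evaluations of $A$ and its first $p-1$ derivatives. This holds in two situations: the bifunction is pseudomonotone on a neighbourhood of the feasible set and $\|A\|+\|A'\|$ stays away from zero, or the feasible set has interior points and $\|A\|$ stays away from zero. The best earlier bound was $O(\varepsilon^{-2/p})$, so for methods that use Jacobians the exponent falls from $1$ to $2/5$. The bound is dimension-free and counts oracle calls only. We prove that no deterministic method has a smaller exponent. We also prove that without nondegeneracy the exponent is at least $2/(3p-2)$.

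**MSC:** 47J25; 47H05; 65K15; 90C60

**Keywords:** Equilibrium problem; Pseudomonotone bifunction; Inertial method; Newton-type method; Oracle complexity

## 1 Introduction

Let $\mathcal K$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $\mathcal F:\mathcal H\times\mathcal H\to\mathbb R$ vanish on the diagonal. The *equilibrium problem* asks for $x^*\in\mathcal K$ with
$$\mathcal F(x^*,y)\ge0,\qquad\forall y\in\mathcal K.\tag{EP}$$
Fix $x_0\in\mathcal K$, numbers $0<\delta\le D$ and an integer $p\ge2$. Put
$$\mathcal U=\{x:\operatorname{dist}(x,\mathcal K)<\delta,\ \|x-x_0\|<4D\},\qquad \mathcal K_0=\{x\in\mathcal K:\|x-x_0\|\le2D\}.$$
Our standing conditions are the following.

- ($\mathcal F1$) (EP) has a solution $x^*$ with $\|x^*-x_0\|\le D$.
- ($\mathcal F2$) $\mathcal F$ is *pseudomonotone* on $\mathcal K$: for $x,y\in\mathcal K$, $\mathcal F(x,y)\ge0$ implies $\mathcal F(y,x)\le0$.
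- ($\mathcal F3$) For $x\in\mathcal U$, the function $\mathcal F(x,\cdot)$ is convex and differentiable at $x$, with gradient $Ax$.
- ($\mathcal F4$) $A$ is $p-1$ times differentiable on $\mathcal U$. There $A'$ is $M$-Lipschitz and $A^{(p-1)}$ is $M_p$-Lipschitz, with $M,M_p>0$.

We call the problem *nondegenerate* if one of the following holds.

- (N1) $\mathcal F$ is pseudomonotone on $\mathcal U$, and $\inf_{x\in\mathcal K_0}(\|Ax\|+\|A'(x)\|)>0$.
- (N2) $\mathcal K$ has interior points, and $\inf_{x\in\mathcal K_0}\|Ax\|>0$.

In $\mathbb R^n$, the second part of (N1) says only that the Jacobian is not the zero matrix at any zero of $A$ in $\mathcal K_0$. No invertibility, error bound or uniqueness is required.

A point $u\in\mathcal K$ is an *$\varepsilon$-solution* if some $\xi\in Au+N_{\mathcal K}(u)$ has $\|\xi\|\le\varepsilon$, where $N_{\mathcal K}$ is the normal cone. Then $\mathcal F(u,y)\ge-\varepsilon\|y-u\|$ for all $y\in\mathcal K$. An *oracle call* at $x$ returns $Ax,A'(x),\dots,A^{(p-1)}(x)$. Variational inequalities are the case $\mathcal F(x,y)=\langle Ax,y-x\rangle$, and fixed point problems are the case $A=I-B$.

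Lyashko and Semenov [9] carried Popov's extragradient method over to (EP), and Yang [15] equipped it with an adaptive stepsize. Rehman, Kumam, Argyros, Kumam and Shutaywi [12] added the inertial term $u_k+\alpha_k(u_k-u_{k-1})$ in order to speed it up. They established weak convergence, but no rate.

The known rates for general pseudomonotone problems rest on the Minty inequality $\langle Ax,x-x^*\rangle\ge0$. It gives $O(\varepsilon^{-2})$ for first-order methods. For methods of order $p$ it gives $O(\varepsilon^{-2/p})$, as Lin and Jordan [8] showed for the gap function; see also [5, 14].

Monotone problems can be solved much faster. After the Newton proximal extragradient method of Monteiro and Svaiter [10] and several improvements, Zhang et al. [16] found their complexity to be $\varepsilon^{-2/(3p-1)}$ up to logarithms; see also [17]. The method of [16] uses an extrapolated Halpern iteration. The analysis of such iterations needs monotonicity between consecutive iterates, which pseudomonotonicity does not supply. This leads to the question:

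> *Can inertial extrapolation give pseudomonotone equilibrium problems the optimal rate of monotone ones?*

We show that it can for nondegenerate problems, and that no deterministic method can do so in general. The contributions are as follows.

(i) A smooth nondegenerate pseudomonotone operator is monotone up to an error of order $\|\xi\|\,\|z-y\|^{3/2}$, where $\xi$ is the residual at $y$ (Lemma 3.2).

(ii) A nested inertial scheme tolerates this error. Under ($\mathcal F1$)–($\mathcal F4$) and (N1) or (N2), it needs $\varepsilon^{-2/(3p-1)-o(1)}$ oracle calls (Theorem 3.6).

(iii) This exponent is optimal for deterministic methods. Without nondegeneracy the exponent is at least $2/(3p-2)$ (Theorem 4.1).

Several ideas are borrowed. The inner loop is Halpern's iteration [4] with a potential of the kind used in [7]. Extrapolating it and nesting such solvers follows [16]. The outer step is the extragradient step of Solodov and Svaiter [13]. Lemma 2.2 quantifies a criterion of [6]. The proof of Lemma 3.1 is a one-dimensional S-lemma argument, and a qualitative relative of that lemma appears in [3].

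Section 2 collects preliminary facts. Section 3 contains the methods and their analysis. Section 4 gives the examples that prove the lower bounds.

## 2 Preliminaries

We write $B[x,r]$ for a closed ball and $P_Z$ for the metric projection onto a closed convex set $Z$. This projection is nonexpansive, and $x-P_Zx\in N_Z(P_Zx)$. If $x\in\mathcal K$ and $u\in Z=\mathcal K\cap B[x,r]$ with $r>0$, the sum rule for normal cones [1] shows that every $n\in N_Z(u)$ has the form
$$n=n_{\mathcal K}+\mu(u-x),\qquad n_{\mathcal K}\in N_{\mathcal K}(u),\quad\mu\ge0,\quad \mu=0\text{ if }\|u-x\|<r.\tag{2.1}$$

**Lemma 2.1** *Assume ($\mathcal F1$)–($\mathcal F3$). If $\mathcal F$ is pseudomonotone on a subset of $\mathcal U$, then so is $A$; that is, $\langle Ay,z-y\rangle\ge0$ implies $\langle Az,z-y\rangle\ge0$ there. Moreover, $\langle\xi,u-x^*\rangle\ge0$ whenever $u\in\mathcal K\cap\mathcal U$ and $\xi\in Au+N_{\mathcal K}(u)$.*

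*Proof* Convexity gives $\mathcal F(y,z)\ge\langle Ay,z-y\rangle$. So $\langle Ay,z-y\rangle\ge0$ implies $0\ge\mathcal F(z,y)\ge\langle Az,y-z\rangle$. Also $0\ge\mathcal F(u,x^*)\ge\langle Au,x^*-u\rangle\ge\langle\xi,x^*-u\rangle$. □

**Lemma 2.2** *Let $A$ be pseudomonotone and $\ell$-Lipschitz on $B[y,r]$, with $Ay\ne0$. If $\|h\|=r$, then*
$$\langle A(y+h)-Ay,h\rangle\ge-\frac{2\ell r}{\|Ay\|}\,|\langle Ay,h\rangle|.$$

*Proof* Let $h'$ be the orthogonal projection of $h$ onto $(Ay)^\perp$. Pseudomonotonicity gives $\langle A(y+h')-Ay,h'\rangle\ge0$. The left-hand side above differs from this number by
$$\langle A(y+h)-A(y+h'),h'\rangle+\langle A(y+h)-Ay,h-h'\rangle .$$
This has absolute value at most $2\ell r\|h-h'\|$, and $\|h-h'\|=|\langle Ay,h\rangle|/\|Ay\|$. □

Call $\Psi:\mathbb R^m\to\mathbb R^m$ a *chain* if it has the following property for $1\le k\le m$. Near any point whose coordinates $k,\dots,m$ vanish, $\Psi$ depends only on the first $k$ coordinates, and only its first $k$ components can be nonzero. The next lemma is the standard resisting oracle [2, 11].

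**Lemma 2.3** *Let $\dim\mathcal H=\infty$. Fix a smooth chain $\Psi$, a smooth map $A_0$, a vector $e_0$, and numbers $a\in\mathbb R$ and $w>0$. For every deterministic method making fewer than $m$ calls, there is a linear isometry $V:\mathbb R^m\to e_0^\perp$ such that, on the operator $A_0+aV\Psi(V^*\cdot/w)$, the output $u$ satisfies $(V^*u)_m=0$.*

*Proof* Count the output as the last query. Choose the $k$th column of $V$ orthogonal to $e_0$, to the earlier columns, and to all queries with index at most $k$. Coordinates $k,\dots,m$ of the $k$th query then vanish. So its answer is determined by the first $k$ columns, and the construction is consistent. □

## 3 Main results

Conditions ($\mathcal F1$)–($\mathcal F4$) hold throughout this section. Put
$$S(x)=\|A'(x)\|+\sqrt{M\|Ax\|}.$$

**Lemma 3.1** *Let $\mathcal F$ be pseudomonotone on $\mathcal U$. Suppose that $B[y,R_1]\subset\mathcal U$ and $0<MR_1\le S(y)$. If $\kappa:=(\|z-y\|/R_1)^{1/2}\le1/200$, then*
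$$\langle Az-Ay,z-y\rangle\ge-100\,\kappa\,|\langle Ay,z-y\rangle|.$$

*Proof* Put $h=z-y$, $r=\|h\|$, $J=A'(y)$ and $\ell=\|J\|+MR_1$. Then $A$ is $\ell$-Lipschitz on the ball. We may assume $\langle Ay,h\rangle\neq0$; let $\varsigma=\pm1$ be its sign.

If $\|Ay\|\ge\ell r/\kappa$, Lemma 2.2 gives the claim. This covers the case $\|J\|<MR_1/2$, since then $\|Ay\|>MR_1^2/4\ge\ell R_1/6\ge\ell r/\kappa$. So assume
$$\|Ay\|<\ell r/\kappa,\qquad\|J\|\ge\ell/3 .$$
Choose $a$ with $\|Ja\|=\ell r/\kappa$ and $\|a\|\le4r/\kappa$. Put $e=-\varsigma(\kappa/\ell)Ja$ and $m=\ell r^2/\kappa$. Then
$$\|e\|=r,\qquad\langle Ja,e\rangle=-\varsigma m,\qquad Mr^3/\kappa^2\le\ell r^2=\kappa m .$$
For $|t|\le3$, the points $y+ta$ and $z+t(a+e)$ lie in $B[y,16\kappa R_1]$, and their difference is $h+te$. Define
$$P(t)=\langle A(y+ta),h+te\rangle,\qquad Q(t)=\langle A(z+t(a+e)),h+te\rangle .$$
By pseudomonotonicity, $P(t)=0$ implies $Q(t)\ge0$.

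We have $\|h+te\|\le4r$ and $\|a+e\|\le5r/\kappa$. Also
$$|\langle A'(z)(a+e),e\rangle-\langle Ja,e\rangle|\le4Mr^3/\kappa+\ell r^2\le2\kappa m.$$
Taylor's formula for $A$ at $y$ and at $z$ therefore gives
$$\begin{aligned}|P(t)-P(0)-tP'(0)+\varsigma mt^2|&\le32\kappa mt^2,\\ |Q(t)-Q(0)-tQ'(0)+\varsigma mt^2|&\le52\kappa mt^2.\end{aligned}\tag{3.1}$$
Moreover $|P(0)|\le m$ and $|P'(0)|=|\langle Ay,e\rangle+\langle Ja,h\rangle|\le2m$. Hence
$$\varsigma P(\pm3)\le(7-9+288\kappa)m<0<\varsigma P(0),$$
and $P$ has zeros $t_-\in(-3,0)$ and $t_+\in(0,3)$.

Average (3.1) over $t_\pm$ with the weights that give $t$ mean zero. The mean of $t^2$ is then $\omega=|t_-t_+|$, and we obtain
$$|P(0)-\varsigma m\omega|\le32\kappa m\omega,\qquad Q(0)\ge\varsigma m\omega-52\kappa m\omega .$$
Thus $P(0)-Q(0)\le84\kappa m\omega$ and $|P(0)|\ge0.84\,m\omega$. The claim follows. □

For $x\in\mathcal K_0$ with $Ax\ne0$, define
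$$R(x)=\begin{cases}10^{-5}\min\{\delta,\ S(x)/M\}&\text{in case (a): $\mathcal F$ is pseudomonotone on $\mathcal U$},\\[2pt] \frac1{16}\min\{\delta,\ \|Ax\|/S(x)\}&\text{in case (b): $\mathcal K$ has interior points}.\end{cases}$$
From now on we work in one of these two cases.

**Lemma 3.2** *Let $R=R(x)$, and let $Z\subset\mathcal K\cap B[x,R/2]$ be convex. If $y,z\in Z$, $\xi\in Ay+N_Z(y)$ and $\zeta\in Az+N_Z(z)$, then*
$$\langle\zeta-\xi,z-y\rangle\ge-R^{-1/2}\,\|\xi\|\,\|z-y\|^{3/2}.\tag{3.2}$$

*Proof* Put $h=z-y$ and $\theta=(\|h\|/R)^{1/2}\le1$. It suffices to show that
$$\langle Az,h\rangle\ge\langle Ay,h\rangle-\theta|\langle Ay,h\rangle|.\tag{3.3}$$
Indeed, $\langle\zeta,h\rangle\ge\langle Az,h\rangle$ and $\langle Ay,h\rangle\ge\langle\xi,h\rangle$, and the function $t\mapsto t-\theta|t|$ is nondecreasing.

(a) We have $\|A'(y)-A'(x)\|\le10^{-5}S(x)$ and $M\|Ay-Ax\|\le2\cdot10^{-5}S(x)^2$. So $S(y)\ge S(x)/2$. Lemma 3.1 with $R_1=5\cdot10^4R$ gives (3.3).

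(b) On $B[x,R/2]$ we have $\|A'\|\le2S(x)$ and $\|A\|\ge\|Ax\|/2$. By continuity we may assume that $y$ and $z$ are interior to both $\mathcal K$ and this ball. Put $q(t)=\langle A(y+th),h\rangle$. Lemma 2.2, applied to short subsegments, gives $q'\ge-k|q|$ with $k=\|h\|/(2R)\le1/2$. Comparison with the corresponding differential equation yields $q(1)\ge q(0)-(e^k-1)|q(0)|$. Finally, $e^k-1\le2k\le\theta$. □

We now describe the method. For a given $\varepsilon>0$, put
$$\Theta=2+\frac{M_pD^p}{\varepsilon},\qquad b=\max\Big\{4\cdot10^6,\ \big\lceil e^{\sqrt{\ln\Theta}}\big\rceil\Big\},\qquad L=100b,\qquad\beta=\frac2{3p-1}.$$
Fix a centre $\bar x\in\mathcal K_0$ with $A\bar x\neq0$, and let
$$R=R(\bar x),\qquad d=R/L^5,\qquad\Omega=B[\bar x,d/2].$$

A *task* is a tuple $(Z,\gamma,c,x)$ in which $Z\subset\mathcal K\cap\Omega$ is closed and convex, $\gamma>0$, $c\in\Omega$ and $x\in Z$. It asks for an approximate zero of $A+N_Z+\gamma(\cdot-c)$, starting from $x$.

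A *reply* is a pair $(u,n)$ with $u\in Z$ and $n\in N_Z(u)$. Its *residual* and *size* are
$$g=Au+n+\gamma(u-c),\qquad s=\|u-x\|+f,\quad\text{where } f=\frac{\|x-c\|^2}{L^3d}.$$
The reply is *valid* if $\|g\|\le\gamma s/16$, and *sharp* if $\|g\|\le\gamma s/32$. The term $f$ will absorb the error in (3.2).

An *inertial sweep* for the task starts from $u_{-1}=u_0=x$. For $k=1,\dots,L$ it forms
$$\begin{aligned}w_k&=u_{k-1}+\tfrac{k-2}{k}(u_{k-1}-u_{k-2}),& x_k&=P_Zw_k,\\ v_k&=x+\tfrac{k-1}{k}(u_{k-1}-x),& c_k&=\tfrac1bc+\big(1-\tfrac1b\big)v_k,\end{aligned}\tag{3.4}$$
and takes a valid reply $(u_k,n_k)$ to the task $(Z,b\gamma,c_k,x_k)$. We write $s_k$ for the size of that reply and $f_k$ for its term $f$.

---

**Algorithm 1** Nested inertial solver for a task $(Z,\gamma,c,x)$

**STEP 1:** Call the oracle at $x$, and let $T$ be the Taylor polynomial of $A$ at $x$ of degree $p-1$. Put $\rho=(\gamma/(64M_p))^{1/(p-1)}$ and $Z'=Z\cap B[x,\rho]$. Find a reply $(\bar u,\bar n)$ to $(Z',\gamma,c,x)$ whose size $\bar s$ satisfies
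$$\|T\bar u+\bar n+\gamma(\bar u-c)\|\le\tfrac3{64}\gamma\bar s.\tag{3.5}$$

**STEP 2:** If $\|\bar u-x\|<\rho$, return $(\bar u,\bar n)$.

**STEP 3:** Otherwise perform an inertial sweep, answering its $L$ tasks by Algorithm 1. Return $(u_L,n_L)$.

---

**Algorithm 2** Inertial extragradient method of order $p$

**STEP 0:** Set $i=0$ and $\bar x_0=x_0$.

**STEP 1:** If $\|A\bar x_i\|\le\varepsilon$, return $\bar x_i$. Otherwise form $d$ and $\Omega$ for the centre $\bar x_i$, and put $\gamma=\varepsilon/d$.

**STEP 2:** Apply Algorithm 1 to $(\mathcal K\cap\Omega,\gamma,\bar x_i,\bar x_i)$, obtaining $(u,n)$. If $\|u-\bar x_i\|<d/2$, return $u$.

**STEP 3:** Write $n=n_{\mathcal K}+\mu(u-\bar x_i)$ as in (2.1), and set
$$\bar x_{i+1}=P_{\mathcal K}\Big(\bar x_i-\frac{Au+n_{\mathcal K}}{\gamma+\mu}\Big).$$
Increase $i$ by one and go to STEP 1.

---

Problem (3.5) involves only the known polynomial $T$. As in [8], we do not count the work needed to solve it.

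**Lemma 3.3** *After an inertial sweep, $(u_L,n_L)$ is a sharp reply to the original task. Its size $s$ satisfies $\sum_{k=1}^Lk^2s_k^2\le16s^2$.*

*Proof* Translate so that $x=0$. Put
$$\lambda=\frac1{(b-1)\gamma},\qquad\xi_k=Au_k+n_k,\qquad g_k=\xi_k+\gamma(u_k-c).$$
The residual of the $k$th inner reply is $g_k'=g_k+(u_k-v_k)/\lambda$. Define
$$Y_k=ku_k,\qquad U_k=k\lambda g_k,\qquad E_k=k\lambda g'_k,\qquad\Delta_k=k(u_k-w_k),$$
with $U_0=E_0=0$. By (3.4),
$$Y_k-Y_{k-1}=E_k-U_k,\qquad\Delta_k=Y_k-2Y_{k-1}+Y_{k-2}.\tag{3.6}$$
Let
$$W^2=\sum_{k=1}^Lk^2(\|u_k-w_k\|+f_k)^2 .$$
Since $\|u_k-x_k\|\le\|u_k-w_k\|$, we have $\sum k^2s_k^2\le W^2$. Validity gives $\|E_k\|\le ks_k/8$, so $(\sum\|E_k\|^2)^{1/2}\le W/8$.

*An identity.* By (3.6),
$$(k-1)(u_k-u_{k-1})=E_k-U_k-u_k,\qquad k(u_k-u_{k-1})=E_k-U_k-u_{k-1},$$
and $U_k-U_{k-1}-E_k=-(\Delta_k+E_{k-1})$. With $\Phi_k=\|U_k+u_k\|^2-\|u_k\|^2$, it follows that
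$$\begin{aligned}&2\lambda k(k-1)\langle g_k-g_{k-1},u_k-u_{k-1}\rangle\\&\quad=2\langle U_k-U_{k-1},E_k-U_k\rangle-2\langle U_k,u_k\rangle+2\langle U_{k-1},u_{k-1}\rangle\\&\quad=\|E_k\|^2-\|\Delta_k+E_{k-1}\|^2-\Phi_k+\Phi_{k-1}.\end{aligned}$$
For $k=1$ the left-hand side is read as zero. Summing over $k$, we get
$$\begin{aligned}\|U_L+u_L\|^2+\sum_{k=1}^L\|\Delta_k+E_{k-1}\|^2&=\|u_L\|^2+\sum_{k=1}^L\|E_k\|^2\\&\quad-2\lambda\sum_{k=2}^Lk(k-1)\langle g_k-g_{k-1},u_k-u_{k-1}\rangle .\end{aligned}\tag{3.7}$$

*The error terms.* Let $m=\max_k\|u_k\|\le d$. Summing the second relation in (3.6) twice gives $m\le\sqrt L\,W$. Since $\|w_k\|\le3m$ and $\|v_k\|\le m$,
$$\|u_k-x_k\|\le4m,\qquad\|x_k-c_k\|\le5m+\|c\|/b .$$
Hence $f_k\le50m/L^3+2f/b^2$. By the choice of $b$ and $L$,
$$\Big(\sum k^2f_k^2\Big)^{1/2}\le\frac{50W}{L}+\frac{2000f}{\sqrt b}\le\frac W{16}+f.\tag{3.8}$$

Next, $\xi_k=g_k'-b\gamma(u_k-c_k)$ and $f_k\le\|x_k-c_k\|$. So $\|\xi_k\|\le\gamma(18bm+2\|c\|)$. Put $\varphi=\max_k\|\xi_k\|^2/(\gamma^2R)$. Using $m^2\le d\sqrt L\,W$ and $\|c\|^2/R=f/L^2$, we obtain
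$$L^{3/2}\varphi\le\frac{648b^2}{L^3}W+\frac{8f}{\sqrt L}\le\frac W{16}+f.$$
With $t=\|u_k-u_{k-1}\|$, inequality (3.2) gives
$$\langle g_k-g_{k-1},u_k-u_{k-1}\rangle\ge\gamma\big(t^2-\varphi^{1/2}t^{3/2}\big)\ge-\gamma\varphi^2 .$$
So the last term of (3.7), including its sign, is at most $L^3\varphi^2\le(W/16+f)^2$.

*Conclusion.* Since $s=\|u_L\|+f$, the right-hand side of (3.7) is at most $(s+3W/16)^2$. Together with (3.8), this gives
$$W\le\Big(s+\frac{3W}{16}\Big)+\frac W8+\frac W{16}+f,$$
and so $W\le4s$. Then $\|U_L+u_L\|\le2s$ and $\|U_L\|\le3s$. Therefore $\|g_L\|\le3b\gamma s/L\le\gamma s/32$. □

**Lemma 3.4** *Algorithm 1 is well defined, terminates, and returns a valid reply. If it executes STEP 3, the size of this reply is at least $\rho/8$.*

*Proof* We first show that every task has a sharp reply. Let $\ell$ be a Lipschitz constant of $A$ on $\Omega$. If $\gamma\ge32\ell$, take $u=P_Z(c-Ax/\gamma)$ and $n=\gamma(c-u)-Ax$. The residual is $Au-Ax$, so this reply is sharp. Lemma 3.3 passes from $b\gamma$ to $\gamma$, which covers all $\gamma>0$.

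On $Z'$ we have $\|Au-Tu\|\le M_p\|u-x\|^p\le\gamma\|u-x\|/64$. Hence any sharp reply to $(Z',\gamma,c,x)$ solves (3.5), and any solution of (3.5) is valid for that task. If $\|\bar u-x\|<\rho$, then $N_{Z'}(\bar u)=N_Z(\bar u)$, so STEP 2 returns a valid reply.

STEP 2 always returns when $\rho>d$, and $\rho$ grows geometrically with the depth of the recursion. So the algorithm terminates. By induction and Lemma 3.3, its reply is valid.

Now suppose that STEP 3 returns $(u,n)$, with residual $g$ and size $s<\rho/8$. Then $u\in Z'$ and $n\in N_{Z'}(u)$. Since $\|\bar u-x\|=\rho$, the distance $t=\|\bar u-u\|$ exceeds $7\rho/8$. Put $\xi=Au+n$. We have $\|\xi\|\le\gamma(2s+\|x-c\|)$ and $s\le2d$, so
$$\varphi:=\frac{\|\xi\|^2}{\gamma^2R}\le\frac{16s}{L^5}+\frac{2f}{L^2}\le s.$$
The residual $\bar g$ of $(\bar u,\bar n)$ satisfies $\|\bar g\|\le\gamma(\rho+s)/16$. Applying (3.2) on $Z'$ gives
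$$t\le\frac{\|\bar g\|+\|g\|}{\gamma}+\sqrt{\varphi t}\le\frac{\rho+s}{16}+\frac s{32}+\frac t2+\frac s2 .$$
This forces $t<\rho/2$, a contradiction. □

**Lemma 3.5** *STEP 2 of Algorithm 2 makes at most*
$$1+64L\,(16p)^{1+\sqrt{\ln\Theta}}\,X^\beta$$
*oracle calls, where $X=M_pd^p/\varepsilon$.*

*Proof* The invocations of Algorithm 1 form a tree, and each makes one call. Put $\alpha=(p-1)\beta$. Give each invocation the weight $(8s/\rho)^\alpha$, where $s$ is the size of its reply. By Lemma 3.4, every node with children has weight at least one.

We have $2\alpha/(2-\alpha)=(p-1)/p$ and $1-\alpha/2=p\beta\le1$. So Hölder's inequality and Lemma 3.3 give
$$\sum_{k=1}^Ls_k^\alpha\le\Big(\sum_{k=1}^Lk^2s_k^2\Big)^{\alpha/2}\Big(\sum_{k=1}^Lk^{-(p-1)/p}\Big)^{p\beta}\le(4s)^\alpha\,p\,L^\beta .$$
Passing to a child multiplies $\rho^\alpha$ by $b^\beta$. The total weight of the children of a node is therefore at most $4^\alpha100^\beta p\le16p$ times the weight of that node.

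The root has $s\le d$, so its weight is at most $32X^\beta$. Thus at most $32(16p)^jX^\beta$ nodes of depth $j$ have children. Such a node has $\rho\le d$, which means $b^j\le64X\le64\Theta$. Hence $j\le1+\sqrt{\ln\Theta}$. Summing over $j$ and multiplying by $L$ completes the proof. □

We can now prove the main result.

**Theorem 3.6** *Assume ($\mathcal F1$)–($\mathcal F4$), and case (a) or (b). Let $0<\varepsilon<\|Ax_0\|$ and*
$$R_*=\inf\{R(x):x\in\mathcal K_0,\ \|Ax\|>\varepsilon\}.$$
*Then $R_*>0$, and Algorithm 2 returns an $\varepsilon$-solution after at most*
$$e^{C_p\sqrt{\ln\Theta}}\,\Big(\frac D{R_*}\Big)^2\Big(1+\frac{M_pR_*^p}{\varepsilon}\Big)^{2/(3p-1)}\tag{3.9}$$
*oracle calls, where $C_p$ depends only on $p$. Under (N1) in case (a), or (N2) in case (b), $R_*$ is bounded below independently of $\varepsilon$. The number of calls is then $\varepsilon^{-2/(3p-1)-o(1)}$ or fewer as $\varepsilon\to0$.*

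*Proof* The function $S$ is bounded on $\mathcal K_0$, and $S(x)\ge\sqrt{M\|Ax\|}$. This gives the statements about $R_*$.

Suppose $\bar x_i\in\mathcal K_0$. Write $R_i=R(\bar x_i)$ and $r_i=R_i/(2L^5)$ for the radius of $\Omega$. The root task has $f=0$. So, with $\xi=Au+n_{\mathcal K}\in Au+N_{\mathcal K}(u)$, validity reads
$$\|\xi+(\gamma+\mu)(u-\bar x_i)\|\le\tfrac1{16}\gamma\|u-\bar x_i\| .$$
If $\|u-\bar x_i\|<r_i$, then $\mu=0$ and $\|\xi\|\le\frac{17}{16}\gamma r_i\le\varepsilon$. So any returned point is an $\varepsilon$-solution.

Otherwise $\|u-\bar x_i\|=r_i$. With $\Gamma=1/(\gamma+\mu)$, Lemma 2.1 yields
$$\begin{aligned}\|\bar x_{i+1}-x^*\|^2&\le\|\bar x_i-\Gamma\xi-x^*\|^2\\&=\|\bar x_i-x^*\|^2-2\Gamma\langle\xi,u-x^*\rangle-r_i^2+\|\Gamma\xi+u-\bar x_i\|^2\\&\le\|\bar x_i-x^*\|^2-\tfrac{255}{256}r_i^2 .\end{aligned}$$
By induction all centres lie in $\mathcal K_0$, and the algorithm stops. Including the last round, $\sum_ir_i^2\le3D^2$, that is, $\sum_iR_i^2\le12L^{10}D^2$.

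By Lemma 3.5, round $i$ costs at most $e^{C\sqrt{\ln\Theta}}(1+M_pR_i^p/\varepsilon)^\beta$ calls, with $C$ depending only on $p$. Since $p\beta\le2$, the function $R\mapsto R^{-2}(1+M_pR^p/\varepsilon)^\beta$ is decreasing. Summing over the rounds and absorbing $12L^{10}$ into the exponential factor gives (3.9). The same monotonicity lets us replace $R_*$ by any positive lower bound, which proves the last statement. □

Algorithm 2 uses $M$, $M_p$, $\delta$, $D$ and $\varepsilon$, but not the infima in (N1) and (N2). In case (a) we always have $R_*\ge10^{-5}\min\{\delta,\sqrt{\varepsilon/M}\}$. So for $p=2$ the method needs at most $\varepsilon^{-1-o(1)}$ calls even on degenerate problems.

Taking $\mathcal F(x,y)=\langle Ax,y-x\rangle$ gives the following consequences.

**Corollary 3.7** *Let $A$ be pseudomonotone on $\mathcal K$, with a Lipschitz derivative on $\mathcal U$. Suppose that its variational inequality has a solution within distance $D$ of $x_0$, and that (N1) or (N2) holds. Then an $\varepsilon$-solution can be found with $\varepsilon^{-2/5-o(1)}$ evaluations of $A$ and $A'$.*

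**Corollary 3.8** *Let $B:\mathcal H\to\mathcal H$ have a Lipschitz derivative and a fixed point within distance $D$ of $x_0$. Suppose that $I-B$ is pseudomonotone, and that $\|x-Bx\|+\|I-B'(x)\|$ is bounded away from zero on $B[x_0,2D]$. Then a point $u$ with $\|u-Bu\|\le\varepsilon$ can be found with $\varepsilon^{-2/5-o(1)}$ evaluations of $B$ and $B'$.*

## 4 Worst-case illustrations

We report no numerical experiments. Instead, two examples show that the exponent in Theorem 3.6 is sharp and that nondegeneracy cannot be dropped. In both, $\dim\mathcal H=\infty$, $x_0=0$, $D=\delta=M=M_p=1$ and $\mathcal F(x,y)=\langle Ax,y-x\rangle$. The exponent in part (i) below is the known monotone one [16]; we verify that it persists under (N1) and (N2).

**Theorem 4.1** *Let $p\ge2$ and $\eta>0$, and let $\varepsilon>0$ be sufficiently small in terms of $p$ and $\eta$. For every deterministic method that finds an $\varepsilon$-solution, there are problems satisfying ($\mathcal F1$)–($\mathcal F4$) as follows.*

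*(i) A monotone problem on a half-space, with $\|Ax\|\ge1$ and $\|A'(x)\|\le2$ everywhere, on which the method makes at least $c_p\,\varepsilon^{-2/(3p-1)}$ calls.*

*(ii) A pseudomonotone problem on $\mathcal K=\mathcal H$, on which the method makes at least $c_{p,\eta}\,\varepsilon^{-2/(3p-2)+\eta}$ calls.*

*Here $c_p$ and $c_{p,\eta}$ are positive constants.*

*Proof of (i)* Take a smooth $\phi$ with $0\le\phi'\le1$, $\phi=0$ on $(-\infty,1]$ and $\phi'=1$ on $[2,\infty)$. Then $t-2\le\phi(t)\le\max\{t,0\}$. The map
$$\Psi(y)=(4m,\phi(y_1),\dots,\phi(y_{m-1}))$$
is a nonexpansive chain, and its fixed point $y^*$ lies in $[0,4m]^m$. If $y_m=0$, the coordinates of $y-\Psi(y)$ sum to at most $-2m$. Hence $\|y-\Psi(y)\|\ge2\sqrt m$.

Let $e_0$ be a unit vector, and let $x'$ denote the component of $x$ orthogonal to $e_0$. Put
$$\mathcal K=\{x:\langle x,e_0\rangle\ge0\},\qquad Ax=e_0+a\big(x'/w-V\Psi(V^*x/w)\big),$$
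with $w=1/(4m^{3/2})$ and $a=cw^p$. For small $c$ depending only on $p$, this operator is monotone and satisfies ($\mathcal F4$) and the stated bounds. The point $wVy^*$ is a solution of norm at most one.

By Lemma 2.3, for a suitable $V$, the output of a method making fewer than $m$ calls has residual at least $2a\sqrt m=c'm^{-(3p-1)/2}$. Choosing $m$ as large as possible with this bound above $\varepsilon$ proves (i).

*Proof of (ii)* Fix an integer $q\ge p+2$. Constants $C$ below depend only on $p$ and $q$. Let $\psi=0$ on $(-\infty,-1]$ and $\psi=1$ on $[0,\infty)$, with $\psi'(\tau)$ proportional to $|\tau|^q(1+\tau)^q$ in between. Let $E(t)=6\ln(1+e^{-t})$. On $\mathbb R^m\times\mathbb R$ define
$$G(y,t)=\frac tm+\sum_{i=1}^m\psi(t-i)E(y_i).$$
This function is convex in $y$, with $\partial_tG\ge1/m$ and $G(y,0)=0$. So the equation $G(y,t)=3$ defines a $C^q$ function $t(y)>0$. At $(y,t(y))$ we have $\nabla_yG\ne0$. Since $|E'|\le\min\{6,E\}$, we also have $\|\nabla_yG\|^2\le18$ there.

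Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$, and zero exactly on $[2,\infty)$. Put
$$\Psi(y)=\chi\Big(\frac{t(y)}m\Big)\frac{\nabla_yG(y,t(y))}{\|\nabla_yG(y,t(y))\|}.$$

*Pseudomonotonicity.* Let $\langle\Psi(y),z-y\rangle\ge0$; we may assume $\Psi(z)\ne0$. If $\Psi(y)\ne0$, convexity gives $G(z,t(y))\ge3$, so $t(z)\le t(y)$. If $\Psi(y)=0$, then $t(z)<2m\le t(y)$. In both cases $G(y,t(z))\le G(z,t(z))$, and convexity gives $\langle\Psi(z),z-y\rangle\ge0$.

*Chain property and solution.* If $y_k=0$, then $G(y,k)\ge E(0)>3$, so $t<k$ near $y$. Thus $\Psi$ is a chain, and $\|\Psi(y)\|=1$ when $y_m=0$. At the point with all coordinates $\ln(6m)$ we have $t\ge2m$. So $\Psi$ has a zero of norm $D_m=\sqrt m\ln(6m)$.

*Derivatives.* Put $\nu=m^{2/q}$. Considering separately the points within $1/\nu$ of $-1$ or $0$, we find
$$|\psi^{(j)}|\le C\nu^{j-1}(\psi'+m^{-2}),\qquad1\le j\le p+1 .$$
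Also $|E^{(k)}|\le C|E'|\le CE$ for $1\le k\le p+1$.

Fix $y$ with $\|y\|\le4D_m$, so that $E(y_i)\le Cm$. At $(y,t(y))$, write $g=\|\nabla_yG\|$ and $v=\partial_tG$. At most one index $i$ has $t(y)-i\in(-1,0)$. Hence, for derivatives of total order at most $p+1$,
$$\|\nabla_y^kG\|\le Cg\quad(k\ge1),\qquad\|\partial_t^j\nabla_y^kG\|\le C\nu^{j-1}v\quad(j\ge1,\ k\ge0).$$
Let $\ell=1/(\nu m)$ and
$$\widetilde G(Y,\tau)=\frac1{\ell g}\,G\Big(y+\ell Y,\ t(y)+\frac{\ell g}v\tau\Big).$$
Note that $\nu\ell g/v\le g\le5$. At the origin, $\partial_\tau\widetilde G=1$ and $\|\nabla_Y\widetilde G\|=1$. The bounds above become
$$\|\nabla_Y^k\widetilde G\|\le C\ell^{k-1}\quad(k\ge1),\qquad\|\partial_\tau^j\nabla_Y^k\widetilde G\|\le C\ell^k\quad(j\ge1,\ k\ge0).$$
So the implicit function $\tau(Y)$ has derivatives of orders $1,\dots,p$ bounded by $C$ at $Y=0$. The derivatives of these orders of $\nabla_Y\widetilde G$ and of $t/m$, in the variables $(Y,\tau)$, are at most $C\ell$. By the chain rule, the same holds for $Y\mapsto\Psi(y+\ell Y)$. Therefore
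$$\|\Psi^{(k)}(y)\|\le C\ell^{1-k}=Cm^{(k-1)(1+2/q)},\qquad1\le k\le p .$$

*Scaling.* Put $Ax=aV\Psi(D_mV^*x)$ with $a=cD_m^{-p}m^{-(p-1)(1+2/q)}$. For small $c$, this operator is pseudomonotone on $\mathcal H$ and satisfies ($\mathcal F1$)–($\mathcal F4$). By Lemma 2.3, for a suitable $V$, the output of a method making fewer than $m$ calls has residual
$$a=c\,m^{-(3p-2)/2-2(p-1)/q}\,(\ln6m)^{-p}.$$
Choose $q$ large in terms of $\eta$, and then $m$ as large as possible with $a>\varepsilon$. This proves (ii). □

## 5 Conclusion

For smooth nondegenerate pseudomonotone equilibrium problems, the deterministic oracle complexity at every order $p\ge2$ has exponent $2/(3p-1)$, the same as for monotone problems. Inertial extrapolation attains it. Degenerate problems are strictly harder; for $p=2$ their exponent lies between $1/2$ and $1$.

The method is theoretical. Its constants are very large, and the cost of the Taylor subproblems is not counted. We have not removed the factor $e^{C_p\sqrt{\ln\Theta}}$, nor determined the exact exponent for degenerate problems. We also do not know whether (N1) suffices when pseudomonotonicity is assumed only on $\mathcal K$.
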